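\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\title{Linear-Time Unbiased Quantization with an Optimal\\
Convex-Order Error Bound at Every Prefix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased quantizers let inner products be estimated from a few bits per
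coordinate. Lin, Mirrokni, and Woodruff~\cite{LMW26} gave a Hadamard-based
quantizer with $b$ bits per coordinate whose inner-product variance on unit
vectors is at most $(3\pi\sqrt3/2+o(1))/(d4^b)$. We strengthen this
second-moment bound to a bound on every convex function of the error. Our
quantizer runs in worst-case time $O(db)$ and satisfies
\[
  \E\,\varphi(\widehat x-x)\le
  \E\,\varphi\left(\frac{1+o(1)}{\sqrt{4^b-1}}\,\Theta_d\right)
  \qquad\text{for every convex }\varphi:\R^d\to\R,
\]
where $\Theta_d$ is uniform on the unit sphere and the $o(1)$ term vanishes as
$db\to\infty$. The radius is asymptotically optimal for $b=o(d)$. The inequality
implies exact unbiasedness, variance constant $1$ in place of $8.16$,
sub-Gaussian tails with the same constant, and an error bound that holds with
probability one. In high dimension, a single string of up to $d^3$ bits gives
this guarantee for all of its prefixes of length at least $d$, and each prefix
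is decoded in time linear in its length.
\end{abstract}

\section{Introduction}

A quantizer stores a vector $x\in\R^d$ in $db$ bits. A decoder that shares
randomness with the encoder turns these bits into an estimate $\widehat x$. In
nearest-neighbor search~\cite{GL24,GGX25}, distributed mean
estimation~\cite{DRIVE,EDEN}, and attention caches~\cite{Turbo}, the estimate
then stands in for $x$ in sums and inner products. One therefore wants
$\langle y,\widehat x\rangle$ to be unbiased and accurate for every fixed input
$x$ and query $y$, and one wants both algorithms to be fast.

Most methods with such guarantees rotate $x$ at random and round its
coordinates, and the fast ones use a randomized Hadamard transform as the
rotation. Feng, Indyk, Kapralov, Krachun, and Prokhorov~\cite{FIKKP26} obtained
inner-product error of order $1/(d4^b)$ with two such transforms and $O(d)$
additional bits. Lin, Mirrokni, and Woodruff~\cite{LMW26} needed only one
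transform and $db$ bits. For unit $x$ they proved that $\E\widehat x=x$ and
\begin{equation}\label{eq:lmw}
  \E\abs{\langle y,\widehat x-x\rangle}^2\le
  \left(\frac{3\pi\sqrt3}{2}+o(1)\right)\frac{\norm y^2}{d\,4^b}
\end{equation}
as $b\to\infty$, uniformly in $d$.

The constant in \eqref{eq:lmw} is about $8.16$, whereas the volume lower bound
has constant $1$. Three other limitations would remain even if this gap were
closed. A second moment gives confidence $1-\delta$ only at the price of a
factor $\delta^{-1/2}$ in the error, which is too much for a union bound over a
large database. The transform takes $\Theta(d\log d)$ time even when the output
has $O(d)$ bits. Finally, the guarantee applies at one rate, fixed before
encoding, and says nothing to a reader who fetches only part of the code.

This paper removes the gap and the three limitations with one construction. It
writes a bit string in linear time. The error of each prefix is dominated, in
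the convex order, by the uniform distribution on a sphere of asymptotically
optimal radius.

\subsection{Related work}

\paragraph{Rotation-based quantizers.}
DRIVE and EDEN~\cite{DRIVE,EDEN} and RaBitQ~\cite{GL24} make a randomly rotated
code unbiased by transmitting a scale factor. We use their correction inside
each block. Multi-bit RaBitQ~\cite{GGX25} uses a dense rotation and has tail
bounds that match the lower bound of Alon and Klartag~\cite{AK17} up to
constants. For fast transforms, Ben-Basat et al.~\cite{BKMPV26} compare composed
Hadamard transforms with dense rotations. Korakitis and Nakos~\cite{KN26} prove
high-probability bounds, up to constants and logarithmic factors, for unbiased
sign sketches computed in $O(d\log d)$ time.

\paragraph{Block codes and dithering.}
Quantizing several coordinates jointly lowers the constant. Recent examples are
\cite{ALO26,DSS26}. Ordentlich and Polyanskiy~\cite{OP24} attain
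information-theoretic limits for matrix products with high-dimensional nested
lattices, for which no fast encoder is known. We use the covering of a ball by
smaller balls due to Rogers~\cite{Rog63}, in a form suited to table lookup. We
also use subtractive dithering~\cite{Sch64,ZF92} together with a random
rotation, a combination that appears in \cite{KTG24,OP24}.

\paragraph{Successive refinement.}
Gaussian sources can be described in stages with no asymptotic loss in
rate~\cite{EC91}. Venkataramanan, Sarkar, and Tatikonda~\cite{VST14} and No and
Weissman~\cite{NW16} give polynomial-time codes that repeatedly quantize the
residual at a small rate. Their guarantees concern the squared error of a biased
reconstruction. Our blocks are refined in the same way. Each step wastes a few
bits, and much of our work goes into keeping this waste from accumulating. For
that we use a variant of enumerative coding~\cite{Cov73}.

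\paragraph{Relation to Lin, Mirrokni, and Woodruff.}
We keep the setting of \cite{LMW26}: worst-case inputs, free shared randomness,
exact unbiasedness, and a fixed message length. We also follow their approach of
decoupling the errors of different parts of the vector. The quantizer is
different, since it is a block code and uses no Hadamard transform. What we add
is the convex-order analysis, a finite-seed implementation that preserves it,
and a staggered rank code whose overhead does not grow with the rate.

\subsection{Our result}

Logarithms are to base $2$, norms are Euclidean, and $\Theta_n$ is uniform on
$\Sph^{n-1}$. Running times refer to a real RAM with square roots, in which
rounding and table lookup involve only integers of $O(\log d)$ bits. The shared
randomness consists of independent uniform variables and Haar orthogonal
matrices of polylogarithmic dimension. Reading one entry takes unit time.

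\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $c,d_0>0$ with the following property. Let
$d\ge d_0$, let $\eta=(\log d)^{-c}$, and let $K\le d^3$ be a positive integer.
For every $x\in\R^d$ with $\norm x\le1$, the encoder of
Algorithm~\ref{alg:main} writes exactly $K$ bits in time $O(d+K)$. For every $k$
with $\eta d<k\le K$, the decoder computes from the first $k$ bits, in time
$O(d+k)$, a vector $\widehat x$ such that
\begin{equation}\label{eq:main}
  \E\,\varphi(\widehat x-x)\le\E\,\varphi(r\Theta_d)
  \qquad\text{for every convex }\varphi:\R^d\to\R,
\end{equation}
where $r=(4^{k/d-\eta}-1)^{-1/2}$. The time bounds hold for every input and
every outcome of the randomness, and they include the construction of all
tables.
\end{theorem}

For a single rate we obtain a statement that, like \eqref{eq:lmw}, is uniform in
the dimension.

\begin{corollary}[Inner-product error]\label{cor:main}
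For integers $d,b\ge1$ with $db$ sufficiently large, there is a $db$-bit
quantizer for $\Sph^{d-1}$ that runs in time $O(db)$ and satisfies
\eqref{eq:main} with $r=(1+o(1))(4^b-1)^{-1/2}$ as $db\to\infty$. In particular,
$\E\widehat x=x$, the bound $\norm{\widehat x-x}\le r$ holds almost surely, and
for all $y\in\R^d$ and $u\in[0,1)$,
\begin{align}
  \E\abs{\langle y,\widehat x-x\rangle}^2
  &\le(1+o(1))\frac{\norm y^2}{d\,(4^b-1)},\label{eq:var}\\
  \Pr\bigl[\abs{\langle y,\widehat x-x\rangle}>ur\norm y\bigr]
  &\le2(1-u^2)^{(d-1)/2}.\label{eq:tail}
\end{align}
\end{corollary}

Relative to \eqref{eq:lmw}, the bound \eqref{eq:var} saves a factor of $8.16$,
or about $1.51$ bits per coordinate, and it also applies to fixed $b$ as
$d\to\infty$. The bound \eqref{eq:tail} replaces $\delta^{-1/2}$ by
$(1+o(1))\sqrt{2\ln(2/\delta)}$ in high dimension. Taking
$\varphi(w)=\sup_{y\in S}\langle y,w\rangle$ bounds the expected worst error
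over a bounded query set $S$ in terms of its mean width.
Proposition~\ref{prop:lower} shows that $r$ is asymptotically optimal for
$1\le b=o(d)$.

The result is asymptotic. The loss $\eta$ decays slowly, and we use more shared
randomness than \cite{LMW26}. We claim no advantage at practical dimensions.

\subsection{Technical overview}

Independent spherical errors on short blocks are jointly dominated by one
spherical error in $\R^d$, with almost no change in the scale per coordinate. It
therefore suffices to treat blocks of polylogarithmic length, for which nearly
optimal coverings can be found by exhaustive search. The encoder works in
rounds. For a slowly growing parameter $q$, each round lowers the noise level by
a factor $2^{-1/q}$.

In a first phase we rotate each block, refine its direction, and send a scale
factor that makes the error almost orthogonal to the block. Rotating all the
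blocks would take superlinear time. We instead draw the rotation from a finite
family and tabulate the whole procedure. One further bit per round cancels the
resulting bias exactly, and a stability lemma shows that domination survives the
discretization.

The first phase wastes bits in every round, so it cannot continue indefinitely.
Once the rate is high enough to pay for exact rotations of shorter sub-blocks,
we switch to a dithered grid. The error is then exactly rotation invariant, and
it remains to reveal the base-$2^q$ digits of a point in a cube. Each vector
digit must be revealed gradually, through a sequence of shrinking balls, at a
total cost no greater than its raw length.

To do so we sort the digits by their ball sequences and send the rank. For
digits whose rank reveals the balls too late, there is a second encoding that is
both timely and shorter, and the bits saved pay for announcing its use. At the
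start of each digit, a block runs $O(\log q)$ bits per coordinate ahead of
schedule. We stagger the blocks so that only an $O(q^{-1}\log q)$ fraction are
in this position at any time.

\section{Preliminaries}

Let $q$ be the largest power of two not exceeding $(\log d)^{c_0}$, and put
$\rho=2^{-1/q}$. All tables below are built in time $2^{q^{O(1)}}$. We fix the
absolute constant $c_0>0$ small enough that this is $O(\sqrt d)$. We take $d_0$,
and hence $q$, sufficiently large. Implicit constants are absolute.

The volume $\omega_n$ of the unit ball of $\R^n$ satisfies
$\log(\omega_nn^{n/2})=\frac n2\log(2\pi e)+O(\log n)$. A cap of angle
$\theta\le\pi/2$ on $\Sph^{n-1}$, $n\ge2$, has normalized measure between
$\frac1{2n}\sin^{n-1}\theta$ and $\frac12\sin^{n-1}\theta$. The Elias
code~\cite{Eli75} is a prefix-free code that writes an integer $A\ge1$ in at
most $2\log A+1$ bits.

\subsection{Domination by a sphere}

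For a bounded random vector $Y\in\R^n$, write $Y\preceq\sigma$ if
\[
  \E\varphi(Y)\le\E\varphi(\sigma\sqrt n\,\Theta_n)
  \qquad\text{for every convex }\varphi:\R^n\to\R.
\]
Linear functions show that this forces $\E Y=0$. The function
$(\norm w-\sigma\sqrt n)_+$ shows that it forces $\norm Y\le\sigma\sqrt n$
almost surely.

\begin{lemma}[Rules for domination]\label{lem:rules}
Let $Y,Y'$ be random vectors in $\R^n$.
\begin{enumerate}
\item[(a)] Suppose $\norm Y\le\sigma\sqrt n$. If $Y$ is rotation invariant, then
$Y\preceq\sigma$. In particular, the relation is monotone in $\sigma$. If
$n\ge3$ and $Y$ is rotation invariant within a fixed hyperplane through $0$,
then $Y\preceq(1+3/n)\sigma$.
\item[(b)] If $Y\preceq\sigma$ and $Y'\preceq\sigma'$, then
$Y+Y'\preceq\sigma+\sigma'$, whatever their joint law.
\item[(c)] If $\E Y=0$ and $\norm Y\le\gamma$, then $Y\preceq\gamma\sqrt n$.
\item[(d)] If $Y_1,\dots,Y_m$ are independent, have dimensions at least $\nu$,
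and satisfy $Y_j\preceq\sigma$, then $(Y_1,\dots,Y_m)\preceq(1+1/\nu)\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be the norm of the projection of $\Theta_n$ onto $l$ coordinates. Then
$\E Z^2=l/n$ and $\E Z^4=l(l+2)/(n(n+2))$, so H\"older's inequality gives
\begin{equation}\label{eq:proj}
  \E Z\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}
  \ge\sqrt{l/n}\,(1+2/l)^{-1/2}.
\end{equation}

(a) The function $\tau\mapsto\E\varphi(\tau\Theta_n)$ is convex and even, hence
nondecreasing for $\tau\ge0$. This proves the first claim. For the second, let
$\Theta'$ be the direction of the projection of $\Theta_n$ onto the hyperplane.
The first claim gives $\E\varphi(Y)\le\E\varphi(\sigma\sqrt n\,\Theta')$. Also
$\E[\Theta_n\mid\Theta']=(\E Z)\Theta'$ with $l=n-1$, and $1/\E Z\le1+3/n$ by
\eqref{eq:proj}. Apply Jensen's inequality.

(b) With $s=\sigma+\sigma'$, convexity gives
$\varphi(Y+Y')\le\frac\sigma s\varphi(\frac s\sigma Y)
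+\frac{\sigma'}s\varphi(\frac s{\sigma'}Y')$. Take expectations.

(c) Given $Y$, draw $\Theta$ from the sphere with density
$1+\langle\theta,Y\rangle/\gamma$ relative to the uniform law. Then $\Theta$ is
uniform and $\E[n\gamma\Theta\mid Y]=Y$. Apply Jensen's inequality.

(d) Let the dimensions be $n_j$, with sum $n$. Write
$\Theta_n=(Z_j\Theta^{(j)})_j$, where the directions $\Theta^{(j)}$ are uniform,
mutually independent, and independent of the norms $(Z_j)_j$. Put
$r=(1+1/\nu)\sigma\sqrt n$. By \eqref{eq:proj}, $r\,\E Z_j\ge\sigma\sqrt{n_j}$.
Independence lets us replace each $Y_j$ in turn by $r(\E Z_j)\Theta^{(j)}$
without decreasing $\E\varphi$. The resulting vector is the conditional
expectation of $r\Theta_n$ given the directions, so Jensen's inequality applies
once more.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Let $\kappa\in(0,1]$, $n\ge2$, and $r=\sigma\sqrt n$. Suppose that
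$Y,Y'\in\R^n$ satisfy $Y'\preceq\sigma$, $\E Y=0$, $\norm Y\le r$, and
$\E\norm{Y-Y'}\le(\kappa/4)^{n+1}r$. Then $Y\preceq(1+\kappa)\sigma$.
\end{lemma}

\begin{proof}
Since $Y$ is centered, we may subtract an affine function from $\varphi$ and
assume $\varphi\ge\varphi(0)=0$. Put $F=\E\varphi((1+\kappa)r\Theta_n)$. Then
\[
  \E\varphi(Y')\le\E\varphi(r\Theta_n)\le F/(1+\kappa)\le(1-\kappa/2)F.
\]
A convex function is subharmonic, so $\varphi$ is bounded by its Poisson
integral over the sphere of radius $(1+\kappa)r$. At points of norm at most
$(1+\kappa/2)r$, the Poisson kernel is at most $2(4/\kappa)^{n-1}$. Thus
$0\le\varphi\le2(4/\kappa)^{n-1}F$ there. By convexity, $\varphi$ is Lipschitz
with constant $(4/\kappa)^nF/r$ on the ball of radius $r$, which contains $Y$
and $Y'$. Hence $\E\varphi(Y)\le(1-\kappa/2)F+\kappa F/4\le F$.
\end{proof}

\subsection{Residual refinement in a ball}

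We use the greedy covering bound in the following form. If a random member of a
finite family of sets contains each point of a finite set $P$ with probability
at least $\pi_0$, then the greedy algorithm covers $P$ with at most
$1+\pi_0^{-1}\ln\abs P$ members.

\begin{lemma}[Refinement code]\label{lem:refine}
For $n\ge q^4$ there is an integer $h=n/q+O(\log n)$ with the following
property. Each $z$ in the unit ball of $\R^n$ is assigned a sequence of $h$-bit
symbols, of which the first $i$ determine a point $p_i(z)$ with
$\norm{z-p_i(z)}\le\rho^i$. After preprocessing in time $2^{O(n\log n)}$, each
symbol is encoded or decoded in time $O(n)$. The first $i$ symbols depend only
on the position of $z$ relative to $O(n^32^{ih})$ fixed affine hyperplanes.
\end{lemma}

\begin{proof}
Rounding to the grid $n^{-2}\Z^n$ moves a point by at most $1/n$. Let $P$ be the
set of grid points of norm at most $1+1/n$, and put $\rho'=\rho-3/n$. Draw $\tau$
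uniformly from $\{0,1/n,\dots,1\}$ and round $\tau\Theta_n$ to the grid. We claim
that the result is within $\rho-1/n$ of any given $w\in P$ with probability
$\Omega(\rho^n/n^2)$.

If $\norm w\le\rho'$, the event $\tau=0$ suffices. Otherwise define the acute
angle $\theta$ by $\sin\theta=\rho'/\norm w$, and let
$\tau_*=\norm w\cos\theta\le1$. When $\Theta_n$ is within angle $\theta$ of $w$,
we have $\norm{w-\tau_*\Theta_n}\le\rho'$. This has probability at least
$\frac1{2n}\sin^{n-1}\theta=\Omega(\rho^n/n)$. Independently,
$\abs{\tau-\tau_*}\le1/n$ with probability at least $1/(n+1)$. The claim
follows.

The greedy algorithm therefore covers $P$ by $\rho^{-n}n^{O(1)}$ balls of radius
$\rho-1/n$ with centers on the grid. Let $f(z)$ be the center assigned to the
rounding of $z$, so that $\norm{z-f(z)}\le\rho$. Set $p_0=0$ and
$p_{i+1}=p_i+\rho^if((z-p_i)/\rho^i)$, and let the symbols name the centers. For
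each choice of the earlier symbols, the next rounding is decided by $O(n^3)$
hyperplanes. This gives the last assertion.
\end{proof}

\section{The quantizer and its blockwise error}

Split $\sqrt d\,x$ into \emph{blocks} $v_1,\dots,v_m$ of lengths
$n_j\in\{q^{10},q^{10}+1\}$. Split each block into \emph{sub-blocks} of lengths
in $\{q^4,q^4+1\}$. Define
\[
  A_j=\bigl\lfloor q\norm{v_j}/\sqrt{n_j}\bigr\rfloor+1,\qquad a_j=A_j/q.
\]
Then $\norm{v_j}\le a_j\sqrt{n_j}$. The triangle inequality and concavity of the
logarithm give
\begin{equation}\label{eq:norms}
  \sum_jn_ja_j^2\le(1+1/q)^2d,\qquad
  \sum_jA_j^2\le2q^2m,\qquad
  \sum_j\log A_j=O(m\log q).
\end{equation}
The noise level of round $t\ge0$ and the round in which block $j$ changes phase
are
\[
  \sigma_t=\sqrt q\,\rho^t,\qquad T_j=q^5+q\,(j\bmod q)\le2q^5.
\]
Different blocks, sub-blocks, and phases use independent randomness. We omit the
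index $j$ when discussing one block.

\subsection{The first phase}

Let $Q$ be a Haar orthogonal $n\times n$ matrix and let $\xi$ be independent and
uniform on $[0,1)$. Put $u=v/\norm v$, or take a fixed unit vector if $v=0$. For
$t\le T$ set
\[
  i(t)=\left\lceil\frac q2\log\left(1+\frac{a^2}{\sigma_t^2}\right)\right\rceil,
  \qquad p=p_{i(t)}(Qu).
\]
Since $\norm{Qu-p}\le\rho^{i(t)}<1$, the angle $\alpha$ between $Qu$ and $p$ is
acute and $\sin\alpha\le\rho^{i(t)}$. Hence $\tan\alpha\le\sigma_t/a$. Define
\begin{equation}\label{eq:first}
  \lambda=\frac{\norm v}{\cos\alpha},\qquad
  \widehat\lambda=\frac{\sigma_t}n
     \left\lfloor\frac{n\lambda}{\sigma_t}+\xi\right\rfloor,\qquad
  w=\frac{Q^\top p}{\norm p},\qquad
  \widehat v=\widehat\lambda w.
\end{equation}
The encoder sends $A$ in round $0$, using the Elias code. In round $t$ it sends
those of the first $i(t)$ symbols that it has not yet sent, followed by the
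integer in \eqref{eq:first}. Since $\lambda\le\sqrt n(a+\sigma_t)$, this integer
fits in a field of $O(q^4+\log A)$ bits whose length the decoder knows.

\begin{lemma}[First-phase error]\label{lem:first}
Let $\norm v\le a\sqrt n$. For any orthogonal $Q$ and any $\xi\in[0,1)$, we have
$\norm{\widehat v-v}\le(\sqrt n+1/n)\sigma_t$. For Haar $Q$ and uniform $\xi$,
we have $\widehat v-v\preceq(1+1/q)\sigma_t$.
\end{lemma}

\begin{proof}
Write $\widehat v-v=(\lambda w-v)+(\widehat\lambda-\lambda)w$. The first term is
orthogonal to $u$ and has norm $\norm v\tan\alpha\le\sigma_t\sqrt n$. The second
has norm at most $\sigma_t/n$. If $R$ is orthogonal and fixes $u$, replacing $Q$
by $QR$ preserves $p$ and multiplies the first term by $R^\top$. For Haar $Q$,
that term is therefore rotation invariant in $u^\perp$. The second term is
centered given $Q$. Lemma~\ref{lem:rules}(a)--(c) now gives
$\widehat v-v\preceq(1+3/n+n^{-1/2})\sigma_t$.
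\end{proof}

Applying $Q$ costs $n^2$ operations. We pay this only for \emph{heavy} blocks,
those with $A>n$. The other blocks use the following variant.

\begin{lemma}[Tabulated first phase]\label{lem:table}
For $A\le n$, the first phase can be modified to send one more bit per round and
to satisfy $\widehat v-v\preceq(1+3/q)\sigma_t$ for all $t\le T$. After
preprocessing in time $2^{n^{O(1)}}$, encoding through round $t$ and decoding in
round $t$ each take time $O(n)$ plus a constant per bit sent.
\end{lemma}

\begin{proof}
Let $\eps=2^{-n^3}$ and $\gamma=\sqrt\eps$. Note that
$2^{-n}\le\sigma_t\le\sqrt q$.

\emph{A finite seed.} Generate $Q$ by applying Gram--Schmidt to a Gaussian
matrix whose entries are the normal quantiles of $n^2$ uniform variables. Let
$\tau=\eps/(3n^2)$. Except with probability $\eps$, all these variables lie in
$[\tau,1-\tau]$ and each column is at distance at least $\tau$ from the span of
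the earlier ones. On this event, the quantile map and each of the $n$
orthogonalization steps amplify small perturbations by at most
$(n/\tau)^{O(1)}$. Keep $Cn^4$ binary digits of each uniform variable and of
$\xi$, for a large constant $C$. Evaluate the quantiles to the same precision
and apply Gram--Schmidt, returning the identity if either step is undefined. We
obtain an orthogonal $\widetilde Q$ and a number $\widetilde\xi$, determined by
a uniform seed of $O(n^6)$ bits, such that
$\norm{Q-\widetilde Q}_{\mathrm{op}}+\abs{\xi-\widetilde\xi}\le\eps$ except with
probability $\eps$.

\emph{Comparison with the exact procedure.} Obtain $\widetilde v$ by truncating
the coordinates of $v$ toward zero to multiples of $\eps$. Keeping the same $A$,
run the first phase on $\widetilde v$. Call its round-$t$ output $v'$ when it
uses $(\widetilde Q,\widetilde\xi)$ and $v''$ when it uses $(Q,\xi)$.

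We have $i(t)h=O(nq^4)=O(n^2)$, so the symbols are decided by $2^{O(n^2)}$
hyperplanes. A one-dimensional marginal of $\Theta_n$ has density at most
$\sqrt n$. The two runs therefore choose the same symbols except with
probability $2^{O(n^2)}\eps$. Suppose that they do and that the seed is
accurate. Since $\cos\alpha\ge a/(a+\sigma_t)\ge1/n$ in both runs, the arguments
of the floor in \eqref{eq:first} differ by at most $2^{O(n)}\eps$. In the exact
run this argument is uniform modulo $1$, so the floors differ with probability
at most $2^{O(n)}\eps$. If they agree, then $\norm{v'-v''}\le n^{O(1)}\eps$. In
every case $\norm{v'-v''}\le n$ by Lemma~\ref{lem:first}. Consequently
\begin{equation}\label{eq:close}
  \norm{v-\widetilde v}+\E\norm{v'-v''}\le2^{O(n^2)}\eps\le\gamma.
\end{equation}

\emph{Removing the bias.} Since $\E v''=\widetilde v$, the vector
$\beta=v-\E v'$ has norm at most $\gamma$. Let $l$ be a shared uniform index in
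$\{1,\dots,n\}$. The encoder sends a random sign $\chi$ with
$\E[\chi\mid l]=\beta_l/\gamma$. The decoder returns
$\widehat v=v'+n\gamma\chi\mathbf e_l$, where $\mathbf e_l$ is the $l$th basis
vector. Then $Y=\widehat v-v$ is exactly centered, and
$\norm Y\le(1+1/q)\sigma_t\sqrt n$ by the deterministic part of
Lemma~\ref{lem:first}. The vector $Y'=v''-\widetilde v$ satisfies
$Y'\preceq(1+1/q)\sigma_t$, and \eqref{eq:close} gives
\[
  \E\norm{Y-Y'}\le(n+1)\gamma\le(4q)^{-n-1}\sigma_t.
\]
Lemma~\ref{lem:stable} with $\kappa=1/q$ yields $Y\preceq(1+3/q)\sigma_t$.

\emph{Tables.} There are $2^{n^{O(1)}}$ choices of $A$, $t$, $\widetilde v$, and
the seed. Tabulate the message for each choice, the output $v'$ for each message
and seed, and the average $\E v'$ over seeds. The encoder spends $O(n)$ time
forming $\widetilde v$. In each of at most $n$ rounds it then copies a message
and reads one coordinate of $\E v'$. The decoder reads the message and looks up
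one vector.
\end{proof}

\subsection{The second phase}

Put $\Delta=\sigma_T/q$ and $\Gamma=\log(q\sqrt{2\pi e})$. A sub-block
$g\in\R^\nu$ has its own Haar matrix $R$ and an independent dither $U$, uniform
on $[0,1)^\nu$. Write
\[
  \zeta=Rg/\Delta+U=\lfloor\zeta\rfloor+W,\qquad
  W=\sum_{s\ge0}2^{-q(s+1)}D_s,
\]
where the \emph{digits} $D_s$ lie in $\mathcal D=\{0,\dots,2^q-1\}^\nu$.

In round $T$, after its last first-phase message, the block sends the integer
parts $\lfloor\zeta\rfloor$ of all its sub-blocks together. Both parties can
compute the corresponding integer parts with $v$ replaced by its first-phase
estimate, which is within $(1+3/q)\sigma_T\sqrt n$ of $v$. The difference of the
two integer vectors has norm at most $(q+4)\sqrt n$. By comparing volumes, there
are at most $\omega_n((q+5)\sqrt n)^n$ such differences. An index into their
table therefore costs at most
\begin{equation}\label{eq:switch}
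  n\Gamma+O(n/q)
\end{equation}
bits. Each digit is then revealed during an \emph{epoch} of $q^2$ rounds,
through the following labels. Set $J=5q\log q<q^2$.

\begin{lemma}[Labels of a digit]\label{lem:labels}
In time $2^{O(q\nu)}$ one can assign to each $D\in\mathcal D$ binary strings
$\pi_0(D),\dots,\pi_{q^2-1}(D)$, each a prefix of the next, with the following
properties. The label $\pi_i(D)$ determines a point $c_i(D)$ with
$\norm{c_i(D)-2^{-q}D}\le q\sqrt\nu\,\rho^i$. Its length $L_i$ does not depend
on $D$, and
\begin{equation}\label{eq:labels}
  L_i\le\nu\max(i,J)/q-\nu\Gamma+O(\nu/q).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varrho=q\sqrt\nu\,\rho^J=\sqrt\nu/q^4\le1/q$. Draw a uniform point of
$[-\varrho,1+\varrho]^\nu$ and round it to the grid of spacing
$\varrho/(q\sqrt\nu)$. The result is within $\varrho$ of a given point of
$[0,1]^\nu$ with probability at least
$\omega_\nu\varrho^\nu(1-1/q)^\nu(1+2\varrho)^{-\nu}$. The greedy algorithm thus
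covers $2^{-q}\mathcal D$ with balls of radius $\varrho$ that can be indexed in
\[
  -\log(\omega_\nu\varrho^\nu)+O(\nu/q)=\nu J/q-\nu\Gamma+O(\nu/q)
\]
bits. For $i\le J$, let $\pi_i(D)$ name the first ball containing $2^{-q}D$, and
let $c_i(D)$ be its center. For $i>J$, append $i-J$ symbols of
Lemma~\ref{lem:refine}, applied inside that ball. Each costs
$\nu/q+O(\log q)$ bits, and $q^2\log q=O(\nu/q)$.
\end{proof}

In round $t=T+sq^2+i$, where $0\le i<q^2$, the decoder will know
$D_0,\dots,D_{s-1}$ and $\pi_i(D_s)$. It returns
\begin{equation}\label{eq:second}
  \widehat g=\Delta R^\top\bigl(\lfloor\zeta\rfloor+\widehat W-U\bigr),\qquad
  \widehat W=\sum_{s'<s}2^{-q(s'+1)}D_{s'}+2^{-qs}c_i(D_s).
\end{equation}

\begin{lemma}[Second-phase error]\label{lem:second}
For fixed $g$ and $t\ge T$, the error $\widehat g-g$ is a function of $(R,U)$
and satisfies $\widehat g-g\preceq(1+1/q)\sigma_t$.
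\end{lemma}

\begin{proof}
The error equals $\Delta R^\top(\widehat W-W)$. Given $R$, the vector $W$ is
uniform on $[0,1)^\nu$, so $W$ and $R$ are independent. Since $\widehat W$ is a
function of $W$, the error is rotation invariant. As $2^{-q}\le\rho^i$, its norm
is at most
\[
  \Delta\,2^{-qs}\sqrt\nu\,(q\rho^i+2^{-q})\le(1+1/q)\sigma_t\sqrt\nu.
\]
Apply Lemma~\ref{lem:rules}(a).
\end{proof}

\subsection{Encoder and decoder}

Put $r_t=(1+4/q)\sigma_t$. For $k>\eta d$, let $t(k)$ be the least $t\ge0$ with
$r_t\le(4^{k/d-\eta}-1)^{-1/2}$. Algorithm~\ref{alg:main} lists the content of
each round. Section~\ref{sec:length} specifies how digits and labels are written
as bits.

\begin{algorithm}[H]
\caption{Prefix-decodable block quantizer}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Enc}{$x,K$}
  \State Split $\sqrt d\,x$ into blocks and compute $A_1,\dots,A_m$.
  \For{$t=0,\dots,t(K)$ and, within each round, $j=1,\dots,m$}
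    \State If $t\le T_j$, send the first-phase message of block $j$, tabulated
    unless $A_j>n_j$.
    \State If $t=T_j$, send the integer parts of its sub-blocks.
    \State If $t=T_j+sq^2+i\ge T_j$, complete $D_0,\dots,D_{s-1}$ and
    $\pi_i(D_s)$ in each sub-block.
  \EndFor
  \State Pad with zeros to length $K$.
\EndProcedure
\Statex
\Procedure{Dec}{the first $k$ bits}
  \State Read rounds $0,\dots,t$, where $t=t(k)$.
  \State Estimate blocks with $t<T_j$ by the first phase and the others by
  \eqref{eq:second}.
  \State \Return the concatenated estimates divided by $\sqrt d$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Error after a round]\label{prop:error}
The estimate formed from rounds $0,\dots,t$ satisfies \eqref{eq:main} with
$r=r_t$.
\end{proposition}

\begin{proof}
The vector $\sqrt d(\widehat x-x)$ is a concatenation of block errors from the
first phase and sub-block errors from the second. These are independent and have
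dimension at least $q^4$. By Lemmas~\ref{lem:first}, \ref{lem:table},
and~\ref{lem:second}, each is $\preceq(1+3/q)\sigma_t$.
Lemma~\ref{lem:rules}(d) gives $\sqrt d(\widehat x-x)\preceq r_t$, which is the
claim.
\end{proof}

\section{Code length at every round}\label{sec:length}

The error analysis did not depend on how the messages are represented. We may
therefore compress them jointly, by any lossless method, to prove the following
bound.

\begin{lemma}[Length estimate]\label{lem:length}
Let $t_{\max}\le d^3$. For every input and every outcome of the randomness,
rounds $0,\dots,t_{\max}$ can be written as one binary string so that, for each
$t\le t_{\max}$, rounds $0,\dots,t$ can be read from its first
\[
  \frac d2\log\left(1+\frac1{r_t^2}\right)+O\left(\frac{d\log^2q}q\right)
\]
bits.
\end{lemma}

The error term does not depend on $t$. Since the number of epochs may be
polynomial in $d$, we cannot afford even one spare bit per digit. We begin with
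two ways to write a digit without spare bits.

\subsection{Two codes for a digit}

Sort $\mathcal D$ lexicographically by the last label $\pi_{q^2-1}$, breaking
ties in a fixed way. The \emph{rank code} of $D$ is its position in this order,
written in exactly $q\nu$ bits with the most significant first. The digits that
share the label $\pi_i(D)$ occupy an interval $I_i(D)$ of ranks, and these
intervals shrink as $i$ grows.

Let $\ell_i(D)$ be the least $\ell$ such that all ranks agreeing with that of
$D$ in the first $\ell$ bits lie in $I_i(D)$. Then $\ell_i(D)\le q\nu$, and
$\ell_i(D)$ is nondecreasing in $i$. A reader of the rank code learns $\pi_i(D)$
after $\ell_i(D)$ bits and can tell when this has happened. Call $D$ \emph{late}
if $\ell_i(D)>L_i+3q$ for some $i$.

\begin{lemma}[Escape code]\label{lem:escape}
The late digits have a prefix-free code with codewords of length at most
$q\nu-2q$, in which $\pi_i(D)$ can be read from the first $L_i+q$ bits for every
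$i$.
\end{lemma}

\begin{proof}
Let $i_*$ maximize $\ell_i(D)-L_i$, and put $\ell_*=\ell_{i_*}(D)$. The first
$\ell_*$ bits of the rank specify a maximal dyadic subinterval of $I_{i_*}(D)$.
An interval has at most two maximal dyadic subintervals of a given length: if
there were three, it would also contain the sibling of the middle one. Hence
$i_*$, $\ell_*$, $\pi_{i_*}(D)$, and one more bit determine the first $\ell_*$
bits of the rank.

Write $i_*$, $\ell_*$, and that bit in a header. This takes $O(\log q)$ bits,
which we pad to $q$. Then write $\pi_{i_*}(D)$ and the last $q\nu-\ell_*$ bits
of the rank. The header determines the total length, which is
$q+L_{i_*}+q\nu-\ell_*<q\nu-2q$ because $D$ is late. For $i\le i_*$, the label
$\pi_i(D)$ directly follows the header. For $i>i_*$, it is known after
$q+L_{i_*}+\ell_i(D)-\ell_*$ bits, and this is at most $q+L_i$ by the choice of
$i_*$.
\end{proof}

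\subsection{Proof of the length estimate}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
\emph{Choosing the codes.} Number the sub-blocks $1,\dots,M$, where
$M=\Theta(d/q^4)$. Let $S_t$ be the set of sub-blocks that begin an epoch with a
late digit in round $t$. Call $t$ an \emph{escape round} if
$\abs{S_t}\ge M/q^3$. In an escape round, the members of $S_t$ use the escape
code for their new digit. All other digits use the rank code.

The string opens with the index of the first escape round, or a mark that there
is none, in $O(\log d)$ bits. Each escape round opens with the same information
about the next one. It then lists $\abs{S_t}$, the first member of $S_t$, and
the gaps between consecutive members, in the Elias code. By concavity, and since
$\abs{S_t}\ge\sqrt d$, this announcement takes at most
\[
  O(\log d)+\abs{S_t}\bigl(2\log(M/\abs{S_t})+1\bigr)\le2q\abs{S_t}
\]
bits. We pay for it by charging $2q$ bits to each escaped digit.

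In every round, a sub-block in the second phase extends its current codeword
just far enough to reveal the required label. When a new epoch begins, it first
completes the previous codeword. The decoder knows which code is in use and
recognizes where each extension ends, so no separators are needed.

\emph{The cost of digits.} Fix $t$. Including charges, a completed digit costs
at most $q\nu$ bits. A current digit at position $i$ of its epoch has cost at
most $L_i+3q$ bits so far, unless it is late and not escaped. The current epochs
began in at most $q$ different rounds, and each of those rounds left fewer than
$M/q^3$ such exceptions. An exception costs at most $q\nu$ bits, so together
they cost $O(d/q)$. We set this amount aside.

\emph{The cost of a block.} For $t\le T$ we have $i(t)=O(q^5+q\log A)$. The
first phase sends $i(t)$ symbols of $n/q+O(\log q)$ bits each, and
$O(q^4+\log A)$ other bits in each of $O(q^5)$ rounds. Since $q^9\le n/q$, its
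cost through round $t$ is at most
\begin{equation}\label{eq:blockcost}
  \frac n2\log\left(1+\frac{a^2}{\sigma_t^2}\right)
  +O\left(\frac nq+q^5\log A\right).
\end{equation}
Now let $t=T+sq^2+i\ge T$. Add \eqref{eq:blockcost} at round $T$, the cost
\eqref{eq:switch}, the $sqn$ bits of completed digits, and the bounds $L_i+3q$
for the current digits. The terms $n\Gamma$ from \eqref{eq:switch} and
\eqref{eq:labels} cancel. Up to the error term of \eqref{eq:blockcost}, the sum
is
\[
  \frac n2\log\left(1+\frac{a^2}{\sigma_T^2}\right)
  +\frac{n(t-T)}q+\frac{n(J-i)_+}q
  =\frac n2\log\frac{\sigma_T^2+a^2}{\sigma_t^2}+\frac{n(J-i)_+}q.
\]
Since $a\ge1/q$ and $\sigma_T\le\sqrt q\,2^{-q^4}$, we have
$\sigma_T^2\le a^2/q$. Thus \eqref{eq:blockcost} also bounds the cost in the
second phase, once the term $n(J-i)_+/q$ is added.

\emph{Summing over blocks.} The added term is at most $5n\log q$ and vanishes
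unless $i<J$. By the choice of $T_j$, the condition $i<J$ holds for at most
$5\log q$ residue classes of $j$ modulo $q$. Each class contains $O(d/q)$
coordinates, so these terms total $O(dq^{-1}\log^2q)$. By \eqref{eq:norms}, the
error terms of \eqref{eq:blockcost} total $O(d/q)$. Finally, Jensen's inequality
with weights $n_j/d$ and \eqref{eq:norms} give
\[
  \sum_j\frac{n_j}2\log\left(1+\frac{a_j^2}{\sigma_t^2}\right)
  \le\frac d2\log\left(1+\frac{(1+1/q)^2}{\sigma_t^2}\right)
  \le\frac d2\log\left(1+\frac1{r_t^2}\right)+O(d/q).\qedhere
\]
\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=c_0/2$, so that $q^{-1}\log^2q=o(\eta)$. Let $\eta d<k\le K$ and
$t=t(k)$. Since $r_t\le r$, Proposition~\ref{prop:error} gives \eqref{eq:main},
provided that rounds $0,\dots,t$ fit in $k$ bits.

As $r\ge2^{-k/d}$, we have
\begin{equation}\label{eq:rounds}
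  t/q\le k/d+O(\log q).
\end{equation}
In particular $t(K)\le d^3$, so Lemma~\ref{lem:length} applies. If $t=0$, then
$\frac12\log(1+r_t^{-2})\le1/q$. If $t\ge1$, minimality gives $r_t>\rho r$, and
so $\frac12\log(1+r_t^{-2})\le k/d-\eta+1/q$. In both cases the rounds occupy at
most $k-\eta d+O(dq^{-1}\log^2q)\le k$ bits.

It remains to bound the time spent through round $t$. All tables, including
those for the rank and escape codes, are built in time $O(\sqrt d)$. By
Lemma~\ref{lem:table}, the first phase of the tabulated blocks takes time
$O(d+k)$. Apart from reading or writing its bits, a heavy block takes time
$O(n^2+nq\log A)$. This is $O(qA^2)$ because $A>n$. By \eqref{eq:norms}, all
heavy blocks together take time $O(q^3m+k)=O(d+k)$.

The second phase is entered only if $t\ge q^5$, and then \eqref{eq:rounds} gives
$dt/q=O(k)$. Its rotations cost $O(dq^4)$. Extracting and looking up the digits
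costs $O(dq(1+t/q^2))$, and visiting each sub-block in each round costs $O(Mt)$.
All three are $O(dt/q)$. The encoder finds the escape rounds in one pass over
the digits before it writes, and the decoder parses codewords with $O(1)$
lookups per bit. The total is $O(d+k)$ for the decoder and, with $k=K$, is
$O(d+K)$ for the encoder.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $b<d(6+2\log d)$ and $db\to\infty$, then $d\to\infty$ and eventually
$db\le d^3$. Apply Theorem~\ref{thm:main} with $k=K=db$, and note that
$4^{b-\eta}-1\ge(1-O(\eta))(4^b-1)$ for $b\ge1$.

For $b\ge d(6+2\log d)$ we use the fact that the sphere has dimension $d-1$. The
case $d=1$ is trivial, so let $d\ge2$. Use $d$ bits to name a facet of
$[-1,1]^d$ containing $x/\norm x_\infty$. Round the other coordinates of this
point using
\[
  l=\lfloor(db-2d)/(d-1)\rfloor\ge b+b/d-5
\]
bits each. Projection onto the unit ball is $1$-Lipschitz, so normalizing the
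result gives a point $x'$ with $\norm{x-x'}\le\gamma:=\sqrt d\,2^{-l}$. With $d$
more bits, round each coordinate of $x-x'$ to $\pm\gamma$ at random without
bias. The final error is centered and has norm at most $2\gamma\sqrt d$. By
Lemma~\ref{lem:rules}(c), it satisfies \eqref{eq:main} with radius
$2\gamma d^{3/2}\le64d^22^{-b-b/d}\le2^{-b}$. The time is $O(db)$.

Unbiasedness and the almost-sure bound were noted before
Lemma~\ref{lem:rules}. Taking $\varphi(w)=\langle y,w\rangle^2$ gives
\eqref{eq:var}. For \eqref{eq:tail}, let $d\ge2$ and let $Z$ be a coordinate of
$\Theta_d$, whose density is proportional to $(1-z^2)^{(d-3)/2}$. Applying
\eqref{eq:main} to exponentials bounds the tail by $2e^{-I(u)}$, where
$I(u)=\sup_{\lambda\ge0}(\lambda u-\ln\E e^{\lambda Z})$. Let $\E_\lambda$
denote expectation under the law tilted by $e^{\lambda z}$, and put
$\mu=\E_\lambda Z$. Integration by parts gives
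\[
  (d-1)\mu=\lambda\,\E_\lambda[1-Z^2]\le\lambda(1-\mu^2).
\]
As $\lambda$ increases, $\mu$ runs through $[0,1)$ and $I'(\mu)=\lambda$.
Integrating $I'(\mu)\ge(d-1)\mu/(1-\mu^2)$ from $I(0)=0$ gives
$I(u)\ge-\frac{d-1}2\ln(1-u^2)$.
\end{proof}

We close by checking that the radius cannot be reduced. The argument is the
usual volume bound; see \cite{SSR20,ALO26} for related statements.

\begin{proposition}[Optimality of the radius]\label{prop:lower}
Let $d\ge2$, and apply any randomized $k$-bit quantizer to a uniform
$x\in\Sph^{d-1}$. Put $s=2^{-k/(d-1)}$ and $\mu=s^2(d-1)/(d+1)$. If the
quantizer is unbiased, then $\E\norm{\widehat x-x}^2\ge\mu/(1-\mu)$. Whether or
not it is unbiased, for every convex $\varphi$ and an independent Haar matrix
$R$,
\[
  \E\,\E_R\,\varphi\bigl(R(\widehat x-x)\bigr)
  \ge\E\,\varphi\bigl((1-1/d)s\,\Theta_d\bigr).
\]
\end{proposition}

\begin{proof}
Let $\alpha$ be the angle between $x$ and $\widehat x$, with $\alpha=\pi/2$ if
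$\widehat x=0$. Once the randomness is fixed there are at most $2^k$ outputs, so
the cap bound gives $\Pr[\sin\alpha\le u]\le(u/s)^{d-1}$. Hence
$\E\sin\alpha\ge(1-1/d)s$ and $\E\sin^2\alpha\ge\mu$. For an unbiased quantizer,
Cauchy--Schwarz gives
\[
  1=(\E\langle x,\widehat x\rangle)^2
  \le\E\norm{\widehat x}^2\,\E\cos^2\alpha
  \le\bigl(1+\E\norm{\widehat x-x}^2\bigr)(1-\mu).
\]
For the second claim, use $\norm{\widehat x-x}\ge\sin\alpha$ and the fact that
$\tau\mapsto\E\varphi(\tau\Theta_d)$ is convex and nondecreasing for $\tau\ge0$.
\end{proof}

For $k=db$ with $1\le b=o(d)$, the first bound is $(1-o(1))/(4^b-1)$, so
\eqref{eq:main} cannot hold with an asymptotically smaller radius. If also
$b\to\infty$, the second bound shows that our quantizer is minimax for all
convex losses at once, up to a factor $1+o(1)$ in the scale of the error, when
the worst case is taken over inputs and rotations of the loss.

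\begin{thebibliography}{FIKKP26}
\small

\bibitem[AK17]{AK17}
N.~Alon and B.~Klartag.
Optimal compression of approximate inner products and dimension reduction.
In \emph{FOCS}, 2017.

\bibitem[ALO26]{ALO26}
H.~Ann, J.~Lee, and M.~Oh.
Block-sphere vector quantization. arXiv:2605.19972, 2026.

\bibitem[BKM+26]{BKMPV26}
R.~Ben-Basat, W.~Kuszmaul, M.~Mitzenmacher, A.~Portnoy, and S.~Vargaftik.
Quantizing with randomized Hadamard transforms: Efficient heuristic now proven.
arXiv:2605.06014, 2026.

\bibitem[Cov73]{Cov73}
T.~M. Cover.
Enumerative source encoding. \emph{IEEE Trans. Inform. Theory}, 19, 1973.

\bibitem[DSS26]{DSS26}
Y.~Domb, H.~Sackstein, and T.~Solberg.
HyperQuant: A rate-distortion-optimal quantization pipeline for large language
and diffusion models. arXiv:2606.23406, 2026.

\bibitem[EC91]{EC91}
W.~H.~R. Equitz and T.~M. Cover.
Successive refinement of information.
\emph{IEEE Trans. Inform. Theory}, 37, 1991.

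\bibitem[Eli75]{Eli75}
P.~Elias.
Universal codeword sets and representations of the integers.
\emph{IEEE Trans. Inform. Theory}, 21, 1975.

\bibitem[FIK+26]{FIKKP26}
Y.~Feng, P.~Indyk, M.~Kapralov, D.~Krachun, and B.~Prokhorov.
DASHQuant: Provable quantization with a single randomized Hadamard transform.
arXiv:2605.13810, 2026.

\bibitem[GGX+25]{GGX25}
J.~Gao, Y.~Gou, Y.~Xu, Y.~Yang, C.~Long, and R.~C.-W. Wong.
Practical and asymptotically optimal quantization of high-dimensional vectors in
Euclidean space for approximate nearest neighbor search.
In \emph{SIGMOD}, 2025.

\bibitem[GL24]{GL24}
J.~Gao and C.~Long.
RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for
approximate nearest neighbor search. In \emph{SIGMOD}, 2024.

\bibitem[KN26]{KN26}
A.~Korakitis and V.~Nakos.
Fast quantized Johnson--Lindenstrauss transforms. arXiv:2610.16289, 2026.

\bibitem[KTG24]{KTG24}
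S.~Kobus, L.~Theis, and D.~G\"und\"uz.
Gaussian channel simulation with rotated dithered quantization.
In \emph{ISIT}, 2024.

\bibitem[LMW26]{LMW26}
H.~Lin, V.~Mirrokni, and D.~P. Woodruff.
Pairwise-independent dithering for single-stage Hadamard quantization.
arXiv:2608.02564, 2026.

\bibitem[NW14]{NW16}
A.~No and T.~Weissman.
Rateless lossy compression via the extremes. arXiv:1406.6730, 2014.

\bibitem[OP24]{OP24}
O.~Ordentlich and Y.~Polyanskiy.
Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.

\bibitem[Rog63]{Rog63}
C.~A. Rogers.
Covering a sphere with spheres. \emph{Mathematika}, 10, 1963.

\bibitem[Sch64]{Sch64}
L.~Schuchman.
Dither signals and their effect on quantization noise.
\emph{IEEE Trans. Commun. Technol.}, 12, 1964.

\bibitem[SSR20]{SSR20}
M.~Safaryan, E.~Shulgin, and P.~Richt\'arik.
Uncertainty principle for communication compression in distributed and federated
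learning and the search for an optimal compressor. arXiv:2002.08958, 2020.

\bibitem[VBP+21]{DRIVE}
S.~Vargaftik, R.~Ben-Basat, A.~Portnoy, G.~Mendelson, Y.~Ben-Itzhak, and
M.~Mitzenmacher.
DRIVE: One-bit distributed mean estimation. In \emph{NeurIPS}, 2021.

\bibitem[VBP+22]{EDEN}
S.~Vargaftik, R.~Ben-Basat, A.~Portnoy, G.~Mendelson, Y.~Ben-Itzhak, and
M.~Mitzenmacher.
EDEN: Communication-efficient and robust distributed mean estimation for
federated learning. In \emph{ICML}, 2022.

\bibitem[VST12]{VST14}
R.~Venkataramanan, T.~Sarkar, and S.~Tatikonda.
Lossy compression via sparse linear regression: Computationally efficient
encoding and decoding. arXiv:1212.1707, 2012.

\bibitem[ZDHM25]{Turbo}
A.~Zandieh, M.~Daliri, M.~Hadian, and V.~Mirrokni.
TurboQuant: Online vector quantization with near-optimal distortion rate.
arXiv:2504.19874, 2025.

\bibitem[ZF92]{ZF92}
R.~Zamir and M.~Feder.
On universal quantization by randomized uniform/lattice quantizers.
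\emph{IEEE Trans. Inform. Theory}, 38, 1992.

\end{thebibliography}

\end{document}
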